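# SIFT: The Exact Price of Provenance When Audited Cells Are Not Homogeneous

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of a historical selector can narrow causal bounds that current replay leaves wide. The DRIFT framework analyzes such audits when the historical propensity is constant within each cell. We study cells in which it varies with hidden production state. Repeated calls on frozen states then identify the law of the propensity, and this law determines a sharp causal interval. With $C$ adaptive calls, the minimax mean squared error for either endpoint is
$$(1+o(1))\,\frac{\log C}{4\sqrt{2\pi e}\;v\,C},$$
where $v$ is the smallest Bernoulli variance that the bridge allows. The proof gives the exact asymptotic minimax risk for the mean of any piecewise-linear function of the propensity. For this nested-simulation problem, earlier work determined only the order. The constant comes from an optimal stopping problem whose solution abandons a state once its $z$-score falls below one in absolute value.

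## 1 Introduction

What does it cost to audit a selector whose behavior depends on state that was never logged? Suppose that a tutoring service chose between two generated answers with a probability that depended on a transient retrieval state. An auditor can restore the old system, let it draw a state, freeze that state, and call the selector repeatedly. The auditor must decide how many states to draw and how long to stay with each.

DRIFT (Anonymous, 2026) places the historical propensity $p$ in an interval around the current replay probability, called a bridge, and uses audits to tighten it. Its audit certificate assumes that $p$ is constant within each cell. In that case $p$ equals the logged display frequency, so unlimited logs already identify the effect. Audits add identifying information only in heterogeneous cells, for which DRIFT notes that cell averages do not suffice.

We solve the heterogeneous problem to leading order with a procedure called *Sequential Inspection of Frozen sTates* (SIFT). There are three contributions.

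1. **The exact audit risk for sharp causal bounds.** We find the minimax risk, including its constant, over all adaptive audits and all propensity laws within the bridge (Theorem 4.1). The least favorable laws converge to a point mass, so nearly homogeneous cells are the hardest to audit.
2. **The exact price of a kink.** For the mean of a piecewise-linear function of $p$, only the worst kink matters, and its coefficient is $1/\sqrt{2\pi e}$ (Theorem 4.2). An explicit screening rule attains this constant, and an explicit dual certificate shows that no rule does better (Section 5).
3. **Allocation across cells.** A square-root allocation is asymptotically minimax, even against audits that move budget between cells adaptively (Corollary 6.1).

Section 2 discusses earlier work, and Sections 3 to 6 state the results. The appendices contain all proofs.

## 2 Related Work

**Provenance and sensitivity analysis.** Athey et al. (2026) identify effects of generated treatments when the display mechanism can be queried at each logged unit's own configuration. Our audited states are fresh and carry no outcomes. DRIFT builds on odds-bounded sensitivity models (Tan, 2006; Dorn & Guo, 2023). Knaeble et al. (2024) use twin concordance to bound the variance of latent propensities, which resembles an audit with two calls per state. Our identification formula is a standard rearrangement bound and serves to define the target.

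**Nested expectations and populations of coins.** Lee & Valiant (2021) and Wang et al. (2022) study adaptive estimation of functionals of a population of means. The closest work is Nguyen (2027), together with two preprints by Dewasurendra that we know through Nguyen's account. According to that account, the preprints give matching orders for kinked functions and treat unknown thresholds. Nguyen gives orders for families of differentiable convex penalties. We claim no novelty for the order of the risk.

Several of our tools appear in this literature: multiscale signed alternatives, cancellation of small drifts in the likelihood, potential bounds for stopped samples, screening by distance to a kink, and a two-window threshold search (Nguyen, 2027, Sections 4–7). Those analyses lose constant factors. The new ingredients here are the exactly optimal screen, its dual certificate, and the optimal distribution of effort over scales.

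**Simulation and stopping.** We use multilevel estimation (Giles, 2008) and randomized debiasing (Blanchet & Glynn, 2015; Rhee & Glynn, 2015). The screen borrows the reverse-martingale idea from Bernoulli factories (Nacu & Peres, 2005; Łatuszyński et al., 2011). The boundary $|S_n|=\sqrt n$ is classically critical for integrability of exit times (Blackwell & Freedman, 1964). Peskir (1998) obtains sharp bounds on Brownian occupation integrals by optimal stopping, for integrands that do not depend on time.

## 3 What Heterogeneous Audits Identify

Audits reveal the law of the historical propensity, but not its coupling with outcomes. Theorem 3.1 describes the ambiguity that remains.

Consider one cell. Let $U$ be the hidden state, $D\in\{0,1\}$ the displayed candidate, and $Y=Y(D)$ the outcome. Potential outcomes lie in a fixed finite set $\mathcal Y\subset[0,1]$ that contains $0$ and $1$. Assume
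$$p=p(U)=\mathbb P\{D=1\mid U,Y(0),Y(1)\}\in[p_L,p_U],\qquad 0<p_L<p_U<1,$$
where the bridge $[p_L,p_U]$ is known. The effect is $\tau=\mathbb E\{Y(1)-Y(0)\}$. Logs are unlimited, so the law $P$ of $(D,Y)$ is known. The law $G$ of $p$ is unknown. We call $(P,G)$ *compatible* if $G$ is supported on the bridge and $\mathbb E_Gp=P(D=1)$.

An *audit* has access to independent states with propensities drawn from $G$. A call on a state with propensity $p$ returns a fresh Bernoulli$(p)$ selection and nothing else. The audit may randomize, choose states adaptively, and revisit them. It makes at most $C$ calls. Repeated calls identify every moment of $G$, and hence $G$ itself.

Write $p_1=p$, $p_0=1-p$, and
$$M_d(a)=\min_{\omega\in\mathbb R}\{a\omega+\mathbb E_G(1-\omega p_d)_+\},\qquad 0\le a\le \mathbb E_Gp_d .$$

**Theorem 3.1 (Sharp audited interval).** *For compatible $(P,G)$, the effects of full-data laws that induce $(P,G)$ form the interval $[\tau^-,\tau^+]$, where*
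$$\tau^+(P,G)=\int_0^1\big[M_1\{P(D=1,Y>y)\}+M_0\{P(D=0,Y\le y)\}-1\big]\,dy, \tag{1}$$
*and $-\tau^-$ is the same expression for the outcome $1-Y$.*

All these laws obey the bridge, so the interval lies inside DRIFT's outer interval for the cell. It is a single point when $G$ is a point mass.

## 4 The Exact Minimax Risk

The endpoints in (1) are optimized means of hinge functions. We state the causal result first and then the general result behind it. Let $\varphi$ be the standard normal density, so that $\varphi(1)=1/\sqrt{2\pi e}$.

**Theorem 4.1 (Exact price of provenance).** *Let $v=\min_{t\in[p_L,p_U]}t(1-t)$. As $C\to\infty$,*
$$\inf_{\mathrm{audit},\,\widehat\tau}\ \sup_{(P,G)\ \mathrm{compatible}}\mathbb E\{\widehat\tau-\tau^+(P,G)\}^2=\frac{1+o(1)}{4v\sqrt{2\pi e}}\cdot\frac{\log C}{C}.$$
*The audit and estimator may depend on $P$. The same holds for $\tau^-$.*

**Theorem 4.2 (Exact price of a kink).** *Let $f$ be continuous and piecewise linear on $[0,1]$, with nonzero slope jumps $\Delta_1,\dots,\Delta_r$ at $t_1,\dots,t_r\in(0,1)$, where $r\ge1$. Put $\beta(f)=\frac14\max_i\Delta_i^2t_i(1-t_i)$. With the supremum over all laws $G$ on $[0,1]$,*
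$$\inf_{\mathrm{audit},\,\widehat f}\ \sup_G\mathbb E\{\widehat f-\mathbb E_Gf(p)\}^2=\left\{\frac{\beta(f)}{\sqrt{2\pi e}}+o(1)\right\}\frac{\log C}{C}.$$
*SIFT attains this risk with bias $o(\sqrt{\log C/C})$, uniformly in $G$. For fixed $\rho>0$, its guarantees are uniform over all $f$ with $|f|,|f'|\le1/\rho$ whose kinks are at least $\rho$ from one another and from $\{0,1\}$.*

For example, the mean absolute bias $\mathbb E|2p-1|$ of a population of coins has minimax risk asymptotic to $\log C/(\sqrt{2\pi e}\,C)$.

Theorem 4.2 also applies when no bridge is available. Weighting by a known replay probability $q$ has error
$$\tau-\mathbb E\left\{\frac{DY}{q}-\frac{(1-D)Y}{1-q}\right\}=\mathbb E\left[(q-p)\left\{\frac{Y(1)}q+\frac{Y(0)}{1-q}\right\}\right].$$
Its maximum over outcome laws is $\mathbb E(q-p)_+/\{q(1-q)\}$. This correction has one kink, with $\beta=1/\{4q(1-q)\}$.

## 5 SIFT: Screening and Dual Certificates

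Many states may lie so close to a kink that calls on them are wasted. The audit must discard these cheaply while retaining some that lie farther away. Proposition 5.1 gives a rule for doing so, and Proposition 5.2 supplies the certificate of its optimality.

**Proposition 5.1 (Exact screening).** *Let $\xi_1,\xi_2,\dots$ be iid with $|\xi_i|\le2R$, and let $V_n=\{n(n-1)\}^{-1}\sum_{i\ne i'\le n}\xi_i\xi_{i'}$. There is a randomized stopping rule, not depending on the law of $\xi_1$, that retains the state after $n\ge2$ observations with probability exactly $\mathbb E(V_n)_+/(4R^2)$. It discards the state whenever $V_n\le0$.*

The condition $V_n>0$ says that the $z$-score $|\sum\xi_i|/(\sum\xi_i^2)^{1/2}$ exceeds one. Apart from the factor $4R^2$, a state with mean $\mu$ is retained in the long run with probability $\mu^2$. A state with mean zero and unit variance is retained with probability about
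$$\frac{\mathbb E(Z^2-1)_+}{n}=\frac{2\varphi(1)}n,\qquad Z\sim N(0,1).$$

**Proposition 5.2 (Dual certificate).** *For $B>0$, let*
$$d(z)=B^{-2}e^{-B^2/2}\cosh(Bz),\qquad \lambda_B=\frac{\mathbb E\{d(Z)(Z^2-1)_+\}}{2\varphi(1)}.$$
*Then $\lambda_B\to1/\{2\varphi(1)\}$ as $B\to\infty$. There is a $C^1$, piecewise smooth function $Q\ge0$, with $Q,Q',Q''=O(e^{c|z|})$ for some $c$, such that*
$$\tfrac12Q''(z)-\tfrac12zQ'(z)+Q(z)\le\lambda_B-d(z)\qquad(z\ne\pm1). \tag{2}$$

The following informal calculation explains the constant. Put $L=\frac12\log C$, and say that a state has *depth* $s$ if its standardized distance from the kink is $e^{-sL}$. Screening depth $s$ with intensity $mA(s)$ costs about $4\varphi(1)mLA(s)\,ds$ calls, paid only on deeper states. A state at depth $s$ contributes variance $1/\{mA(s)\}$.

Take $A(s)=(1-s)^{-1/2}$ and $\alpha=\mathbb E\sqrt{1-s}$. Then cost times variance is
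$$8\varphi(1)L\,\alpha(1-\alpha)\le\varphi(1)\log C .$$
Under the least favorable law, $\sqrt{1-s}$ is uniform.

## 6 Allocation Across Cells

Suppose that there are finitely many cells with known masses $P_j$ and costs $\kappa_j>0$ per call. Each cell has its own bridge, and hence its own $v_j$. The target is $\sum_jP_j\tau_j^+$, and $C$ now bounds total cost.

**Corollary 6.1 (Minimax audit allocation).** *The minimax mean squared error is*
$$\frac{1+o(1)}{4\sqrt{2\pi e}}\Big(\sum_jP_j\sqrt{\kappa_j/v_j}\Big)^2\frac{\log C}{C}.$$
*It is attained by giving cell $j$ a number of calls proportional to $P_j/\sqrt{\kappa_jv_j}$.*

DRIFT's two-thirds rule minimizes a weighted sum of certified radii. Here the objective is squared endpoint error, and independent errors add in quadrature.

## 7 Discussion and Conclusion

Heterogeneous cells can be audited without reading the hidden state or modeling its effect on selection. The cost is a logarithmic factor over the parametric risk, with a constant fixed by one stopping boundary.

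The results are asymptotic and the remainders in our construction decay slowly. We make no claim about practical budgets and report no experiments. Audited states must follow the historical law. Theorem 4.1 takes the worst case over outcome laws, which balanced binary outcomes approach. We have not determined the constant for a fixed unbalanced outcome law.

## A Identification, Screening, and the Certificate

**Proof of Theorem 3.1.** Let $A$ be an event determined by $(U,Y(0),Y(1))$. For every $\omega$,
$$\mathbb P(A)=\omega\,\mathbb P(A,D=d)+\mathbb E\{\mathbf 1_A(1-\omega p_d)\}\le\omega\,\mathbb P(A,D=d)+\mathbb E(1-\omega p_d)_+ .$$
Equality holds if $\{\omega p_d<1\}\subseteq A\subseteq\{\omega p_d\le1\}$. Since
$$\tau=\int_0^1[\mathbb P\{Y(1)>y\}+\mathbb P\{Y(0)\le y\}-1]\,dy,$$
we get $\tau\le\tau^+$.

For attainment, let $U$ be uniform and $p=G^{-1}(U)$. The law of $U$ given $D=d$ has no atoms. We may therefore choose $Y(d)$ as a nonincreasing function of $U$ with the observed conditional law. Then $\{Y(1)>y\}$ carries the smallest values of $p_1$, and $\{Y(0)\le y\}$ carries the smallest values of $p_0$. Each event meets the equality condition for some $\omega$. Replacing $Y$ by $1-Y$ gives $\tau^-$, and mixtures of the two extremal laws fill the interval. □

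**Proof of Proposition 5.1.** Put $r_n=(V_n)_+/(4R^2)\in[0,1]$. Retain the state after two observations with probability $r_2$.

Given $n+1$ observations, let $\bar r_{n+1}$ be the average of the $n+1$ leave-one-out values of $r_n$. The leave-one-out values of $V_n$ average to $V_{n+1}$, so convexity gives $r_{n+1}\le\bar r_{n+1}$. Retain a surviving state with probability $r_{n+1}/\bar r_{n+1}$, where $0/0=0$.

Suppose that the survival probability at step $n$, given the unordered first $n$ observations, is $r_n$. By exchangeability, that probability given the unordered first $n+1$ observations is $\bar r_{n+1}$. The next retention step turns it into $r_{n+1}$. Induction proves the claim. □

**Proof of Proposition 5.2.** Exponential tilting gives $2\varphi(1)\lambda_B=B^{-2}\mathbb E\{(Z+B)^2-1\}_+\to1$.

Let $h(z)=z^2-1$. Define an even function $Q$ by $Q=0$ on $[-1,1]$ and, for $z>1$,
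$$F(z)=\int_1^zh\varphi\,(\lambda_B-d),\qquad Q(z)=h(z)\int_1^z\frac{2F}{h^2\varphi}.$$
Since $\int_1^\infty h\varphi=\varphi(1)$, we have $F(\infty)=0$. Since $d$ increases on $[0,\infty)$, $F$ first rises and then falls. Hence $F\ge0$ and $Q\ge0$.

The function $F$ has a double zero at $1$, so $Q$ is smooth on $[1,\infty)$ with $Q(1)=Q'(1)=0$. Let $\mathcal LQ$ be the left side of (2). Because $\mathcal Lh=0$,
$$2h\varphi\,\mathcal LQ=\{h^2\varphi\,(Q/h)'\}'=2h\varphi\,(\lambda_B-d).$$
Thus (2) is an equality for $|z|>1$. For $|z|<1$ it holds because $d(z)\le d(1)\le\lambda_B$.

Finally, $F(z)=\int_z^\infty h\varphi\,(d-\lambda_B)=O(\varphi(z)e^{cz})$. This bounds $Q$ and $Q'$, and the equation bounds $Q''$. □

## B Lower Bounds

From here on, $L=\frac12\log C$, and $c$ is a positive constant that may change between occurrences. Given $t\in(0,1)$ and a selection $H$, write
$$\sigma^2=t(1-t),\qquad \theta=(p-t)/\sigma,\qquad X=(H-t)/\sigma .$$
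Then $\mathbb E_\theta X=\theta$ and $\mathbb E_0X^2=1$. The likelihood ratio of $n$ calls against $\theta=0$ is $\Lambda_n(\theta)=\prod_{i\le n}(1+\theta X_i)$.

### B.1 The least favorable family

Fix $t$, $B$, $\delta>0$, and $\theta_0>0$ with $|\theta_0X|\le\frac12$. Fix a smooth function $a$, supported in $(3\delta,1-3\delta)$, with $0\le a(s)\le\sqrt{1-s}$. Constants in this appendix may depend on these choices.

Draw $s\in(0,1)$ with $\mathbb P(s>x)=\sqrt{1-x}$. If $s\le1-\delta$ and $e^{-sL}\le\theta_0$, set $\theta=\pm e^{-sL}$ with a fair sign. Otherwise set $\theta=0$. The resulting law $G_0$ has an atom of mass at least $\sqrt\delta$ at zero. Elsewhere on its support it has density
$$\big\{4L|\theta|\sqrt{1-s(\theta)}\big\}^{-1},\qquad s(\theta)=L^{-1}\log(1/|\theta|).$$

Put $\psi(\theta)=a(s(\theta))/|\theta|$ for $\theta\ne0$, and choose $\psi(0)$ so that $\int\psi\,dG_0=0$. Define
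$$dG_b=(1+b\psi)\,dG_0,\qquad |b|\le b_0=L/\sqrt C .$$
Since $\|\psi\|_\infty=O(C^{1/2-\delta})$, we have $dG_b/dG_0=1+o(1)$ uniformly. The target $\mathbb E_{G_b}|\theta|$ is affine in $b$, with slope
$$\gamma=\int_0^1\frac{a(s)}{2\sqrt{1-s}}\,ds .$$
This slope can be made arbitrarily close to $\frac12$.

### B.2 Information from one state

Let $m_n=\int\Lambda_n\,dG_0$ and $R_n=\int\psi\Lambda_n\,dG_0$. Note that $m_n\ge\sqrt\delta$ and $R_0=0$.

**Lemma B.1 (Sharp information per call).** *Uniformly over bounded stopping times $T$,*
$$\mathbb E_0\frac{R_T^2}{m_T}\le\frac{\lambda_B+o(1)}{4L}\,\mathbb E_0(Tm_T).$$

*Proof.* For $n\ge1$, write $S_n=\sum_{i\le n}X_i$, $z_n=S_n/\sqrt n$, $s_n=\log n/(2L)$, and $a_n=a(s_n)$. Set $a_0=z_0=0$.

*Step 1: likelihood bounds.* For $|\theta|\le\theta_0$,
$$\log\Lambda_n(\theta)=\theta S_n+O(n\theta^2). \tag{3}$$
We claim that, whenever $s_n\le1-2\delta$ and $c$ is fixed,
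$$e^{c|z_n|}=O(\sqrt L\,m_n),\qquad a_n\le(1+o(1))\,m_n . \tag{4}$$
The first bound is trivial for bounded $n$. For larger $n$, each of the intervals $\pm[2c,2c+1]/\sqrt n$ has $G_0$-mass at least of order $1/L$. Then (3) gives $e^{2c|z_n|}=O(Lm_n)=O(Lm_n^2)$.

For the second bound, integrate only over $|\theta|\le1/(L\sqrt n)$. This set has mass at least $(1-o(1))\sqrt{1-s_n}$. Now use (3), the symmetry of $G_0$, and $\cosh\ge1$.

*Step 2: unresolved drifts are negligible.* Let $\nu$ be the measure $\psi\,dG_0$ restricted to $\theta\neq0$. It is symmetric and has density $O(1/(L\theta^2))$. Split $R_n=R_n'+R_n''$, where
$$R_n'=\int_{n\theta^2>B^2}\Lambda_n\,d\nu,\qquad R_n''=\int_{n\theta^2\le B^2}(\Lambda_n-1)\,d\nu-\nu(n\theta^2>B^2).$$
For $n\theta^2\le B^2$, (3) gives $|\Lambda_n(\theta)+\Lambda_n(-\theta)-2|=O(n\theta^2e^{c|z_n|})$. Hence $R_n''=O(\sqrt n\,e^{c|z_n|}/L)$. If $s_n>1-2\delta$, the integral in $R_n''$ vanishes and $R_n''=O(\sqrt n/L)$. Using (4) in the remaining case, we obtain for all $n$
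$$(R_n'')^2/m_n=O(L^{-3/2}\,n\,m_n). \tag{5}$$

*Step 3: resolved drifts give an occupation sum.* By Cauchy–Schwarz,
$$(R_n')^2/m_n\le\int_{n\theta^2>B^2}\psi^2\Lambda_n\,dG_0 .$$
Since $a\le\sqrt{1-s}$, a change of measure gives
$$\mathbb E_0\frac{(R_T')^2}{m_T}\le\frac1{4L}\int a(s(\theta))\,|\theta|^{-3}\,\mathbb P_\theta(T>B^2/\theta^2)\,d\theta .$$
Substitute $\theta=\pm B/\sqrt x$, so that $|\theta|^{-3}|d\theta|=dx/(2B^2)$. For $x\in[n,n+1)$, we have $\mathbb P_\theta(T>x)=\mathbb E_0(\Lambda_n;T>n)$ and $s(\theta)=s_n+O(1/L)$. The variable $X$ takes two values, so $\sum_{i\le n}X_i^2=n+O(|S_n|)$. A second-order expansion therefore gives
$$\Lambda_n(\pm B/\sqrt x)=e^{\pm Bz_n-B^2/2}\{1+O((1+|z_n|)/\sqrt n)\}.$$

Let $\epsilon_n$ denote any term that vanishes unless $s_n\in[2\delta,1-2\delta]$ and is $O(e^{c|z_n|}/L)$ there. In that range $n^{-1/2}\le1/L$. We obtain
$$\mathbb E_0\frac{(R_T')^2}{m_T}\le\frac1{4L}\,\mathbb E_0\sum_{n<T}\{a_nd(z_n)+\epsilon_n\}. \tag{6}$$

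*Step 4: the certificate.* Let $\mathcal V(x,n)=nQ(x/\sqrt n)$. With $z=x/\sqrt n$, its derivatives are $\partial_n\mathcal V=Q-zQ'/2$ and $\partial_x^2\mathcal V=Q''$. Taylor's formula with integral remainder shows that the conditional mean of $\mathcal V(S_{n+1},n+1)-\mathcal V(S_n,n)$ is
$$\int_n^{n+1}\partial_n\mathcal V(S_n,u)\,du+\mathbb E_0\left[X^2\int_0^1(1-u)\,Q''\!\Big(\frac{S_n+uX}{\sqrt{n+1}}\Big)du\ \Big|\ S_n\right].$$
Every argument of $Q,Q',Q''$ here is within $O(n^{-1/2})$ of $z_n$. Bound $Q''/2$ above by $\lambda_B-d+zQ'/2-Q$, using (2). This bound and $Q-zQ'/2$ have local Lipschitz constants $O(e^{c|z|})$. The display is thus at most $\lambda_B-d(z_n)+O(e^{c|z_n|}/\sqrt n)$.

Also $a_{n+1}-a_n=O(1/(nL))$. Hence $a_n\mathcal V(S_n,n)$ has conditional drift at most $a_n\{\lambda_B-d(z_n)\}+\epsilon_n$. It is nonnegative and starts at zero, so optional stopping and (4) give
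$$\mathbb E_0\sum_{n<T}\{a_nd(z_n)+\epsilon_n\}\le(\lambda_B+o(1))\,\mathbb E_0\sum_{n<T}m_n=(\lambda_B+o(1))\,\mathbb E_0(Tm_T).$$
The last equality holds because $m_n$ is a martingale. Combine this with (5), (6), and $R_T^2\le(1+L^{-1/4})(R_T')^2+(1+L^{1/4})(R_T'')^2$. □

### B.3 Arbitrary audits

Under $G_b$, the score of the full transcript is $\sum_i\eta_i$, where $\eta_i$ is the posterior mean of $\psi/(1+b\psi)$ at state $i$. The posterior factorizes over states. Each $\eta_i$ evolves as a martingale from zero, and each call changes only one of them. The $\eta_i$ are therefore orthogonal, and the Fisher information is $I(b)=\sum_i\mathbb E_{G_b}\eta_i^2$.

Condition on the audit's randomness and on the complete selection sequences of all states other than $i$. The number $T_i$ of calls on state $i$ is then a bounded stopping time for its own sequence. Since $dG_b/dG_0=1+o(1)$, the conditional means of $\eta_i^2$ and $T_i$ are respectively
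$$(1+o(1))\,\mathbb E_0(R_{T_i}^2/m_{T_i})\quad\text{and}\quad(1+o(1))\,\mathbb E_0(T_im_{T_i}).$$
Lemma B.1 now gives
$$I(b)\le\frac{\lambda_B+o(1)}{4L}\,\mathbb E_{G_b}\sum_iT_i\le\frac{(\lambda_B+o(1))\,C}{4L}. \tag{7}$$

We use the van Trees inequality (Gill & Levit, 1995) with the cosine-squared prior on $[-b_0,b_0]$. It states that an affine target of slope $\gamma$ has Bayes risk at least $\gamma^2/\{\sup_bI(b)+\pi^2/b_0^2\}$. Its regularity conditions hold because, given the audit's randomness, there are finitely many transcripts, each with a positive likelihood that is polynomial in $b$.

Here $b_0^{-2}=o(C/L)$. Let $C\to\infty$, and then let $\gamma\to\frac12$ and $B\to\infty$. The minimax risk for $\mathbb E|\theta|$ is at least
$$(\varphi(1)-o(1))\,\frac{\log C}{C}. \tag{8}$$

**Lower bound in Theorem 4.2.** Take $t=t_i$ at a kink attaining $\beta(f)$, and take $\theta_0$ so small that the support meets no other kink. By symmetry, $\mathbb E_{G_b}f=f(t)+\frac12\Delta_i\sigma\,\mathbb E_{G_b}|\theta|$. Apply (8). □

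**Lower bound in Theorem 4.1.** Fix $t\in(p_L,p_U)$, with $\theta_0$ small enough to stay inside the bridge. Let $P(D=1)=t$, and let $Y$ be a fair bit independent of $D$. Every $G_b$ is compatible with this $P$.

Each $G_b$ is symmetric about $p=t$, has an atom there of mass bounded away from zero, and satisfies $\mathbb E|\theta|=O(1/L)$. For large $C$, therefore,
$$\mathbb E(p;\,p<t)\le t/2\le\mathbb E(p;\,p\le t).$$
This is the condition for $\omega=1/t$ to attain $M_1(t/2)$. Likewise $\omega=1/(1-t)$ attains $M_0((1-t)/2)$. Hence
$$\tau^+(P,G_b)=\frac{\mathbb E(t-p)_+}{t}+\frac{\mathbb E(p-t)_+}{1-t}=\frac{\mathbb E_{G_b}|\theta|}{2\sigma}.$$
Apply (8), and let $t$ approach an end of the bridge at which $t(1-t)=v$. □

## C SIFT with Known Kinks

Put $w=(\log L)^{2/3}$. Then $e^{O(w)}=L^{o(1)}$, and $e^{-cw^2}$ is eventually smaller than any power of $L$. All estimates below are uniform in $G$ and over the class of $f$ in Theorem 4.2.

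### C.1 Two standard estimators

**Lemma C.1 (Local debiasing).** *Consider iid observations with mean $\theta$ in a fixed bounded interval. Let $g$ be $C^2$ on that interval, let $N\eta^2\ge1$, and put $K_i=\sup_{|x-\theta|\le\eta}|g^{(i)}(x)|$. There is an unbiased estimator $\widehat g$ of $g(\theta)$, depending only on $g$ and $N$, whose number of calls has $L^{4/3}$ norm $O(N)$ and which satisfies*
$$\|\widehat g\|_2\le|g(\theta)|+O\big(K_1N^{-1/2}+K_2N^{-1}+\|g\|_\infty e^{-cN\eta^2}\big).$$

*Proof.* Draw $\ell\ge1$ with probability $q_\ell\propto2^{-3\ell/2}$. On $2^\ell N$ fresh observations, let $D_\ell$ be $g$ of the mean minus the average of $g$ at the two half-sample means. Set $\widehat g=g(\bar X_N)+D_\ell/q_\ell$. The expectations telescope to $g(\theta)$.

If both half-sample means are within $\eta$ of $\theta$, then $|D_\ell|$ is at most $K_2$ times their squared difference. Hoeffding's inequality handles the complement, so
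$$\mathbb ED_\ell^2=O\big(K_2^2(2^\ell N)^{-2}+\|g\|_\infty^2e^{-c2^\ell N\eta^2}\big).$$
Divide by $q_\ell$ and sum. The same split, with $K_1$, bounds $\|g(\bar X_N)-g(\theta)\|_2$. The cost bound follows from $\sum_\ell q_\ell2^{4\ell/3}<\infty$. □

**Lemma C.2 (Coarse estimator).** *For a bounded Lipschitz function $f$, a deterministic number $O(C/w)$ of calls estimates $\mathbb E_Gf$ with mean squared error $O(wL^2/C)$. For large $C$, the error is at most $L^2/\sqrt C$ with probability at least $1-C^{-2}$.*

*Proof.* Let $\widehat p_n$ be the mean of $n$ selections from a state, and choose $\ell_*$ with $2^{\ell_*}\asymp C/(wL)$. For $1\le\ell\le\ell_*$, average $f(\widehat p_{2^\ell})-f(\widehat p_{2^{\ell-1}})$ over $2^{\ell_*-\ell}$ fresh states. Add these averages to an average of $f(\widehat p_1)$ over $2^{\ell_*}$ states.

The bias is $O(2^{-\ell_*/2})$. By Hoeffding's inequality, a centered level-$\ell$ term is sub-Gaussian with variance proxy $O(2^{-\ell})$. The total variance proxy is $O(\ell_*2^{-\ell_*})=O(wL^2/C)$, which gives both claims. □

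### C.2 One window of scales

Fix a kink $t$ and use its coordinate $\theta$. Let $\zeta$ be smooth, even, and nonincreasing in $|x|$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $j\ge1$, set
$$h_j=e^{-jw},\qquad \chi_j(\theta)=\zeta(\theta/h_j)-\zeta(\theta/h_{j+1}),$$
$$k=\lceil(wh_j)^{-2}\rceil,\qquad R=w^{1/4},\qquad u_j=k/(4R^2),$$
and put $h_0=1$. The function $\chi_j$ is nonnegative and supported on $h_{j+1}\le|\theta|\le2h_j$, and $\sum_j\chi_j\le1$.

**Lemma C.3 (Window estimator).** *There is a procedure on one state whose output $W$ has mean $|\theta|\chi_j(\theta)$ for every $\theta$. Uniformly in $j$ and $\theta$:*

*(a) $u_j\mathbb EW^2\le\chi_j(\theta)+o(1)$ if $h_{j+1}/2\le|\theta|\le3h_j$, and $u_j\mathbb EW^2\le L^{-2}$ otherwise.*

*(b) The expected number of calls is at most $(4\varphi(1)+o(1))wu_j$ if $|\theta|\le h_{j+2}$, and is $o(wu_j)$ if $|\theta|\ge h_{j-1}$.*

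*(c) For every $\theta$, the number of calls has $L^{4/3}$ norm at most $e^{O(w)}u_j$.*

*Proof.* Make calls in blocks of $k$. For a block, let $Z_k=k^{-1/2}\sum X_i$. Let $\xi$ be $Z_k$ clipped to $[-R,R]$, minus the mean of that clipped value under $\theta=0$. Put $n_*=\lceil w^5e^{2w}\rceil$ and $N=kn_*$. Run three stages on fresh calls.

1. Take one block, and output zero if $|Z_k|>R$.
2. Run the rule of Proposition 5.1 on successive values of $\xi$, through step $n_*$. Output zero if it discards the state.
3. Apply Lemma C.1 with this $N$ to $g(\theta)=|\theta|\chi_j(\theta)/\pi(\theta)$, and output the result.

Here $g=0$ off the support of $\chi_j$, and
$$\pi(\theta)=\mathbb P_\theta(|Z_k|\le R)\,\mathbb E_\theta(V_{n_*})_+/(4R^2)$$
is the known probability of reaching stage 3. Once we show that $\pi>0$ on that support, unbiasedness and (c) follow.

*Survival probability.* Suppose $|\theta|\le3h_j$, so that $\sqrt k\,\theta\to0$. Differentiating the likelihood shows that any function $F$ of $n$ calls satisfies
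$$\partial_\theta\mathbb EF=(1+o(1))\operatorname{Cov}\Big(F,\sum X_i\Big),\qquad|\partial_\theta^i\mathbb EF|=O(n^{i/2}\|F\|_2)\quad(i=1,2). \tag{9}$$
The variable $Z_k$ has bounded fourth moment and variance $1+o(1)$. Clipping therefore changes it by $o(1)$ in $L^2$, and $\mathbb P_\theta(|Z_k|\le R)\to1$. By (9), the mean $\mu(\theta)=\mathbb E_\theta\xi$ satisfies
$$\mu(0)=0,\qquad\mu'=(1+o(1))\sqrt k,\qquad\mu''=O(k).$$

Suppose in addition that $|\theta|\ge h_{j+1}/2$. Then $n_*\mu^2\ge cw^3$. We have
$$(n-1)V_n=n\bar\xi_n^{\,2}-n^{-1}\textstyle\sum_{i\le n}\xi_i^2, \tag{10}$$
so $V_{n_*}>0$ whenever $|\bar\xi_{n_*}|\ge|\mu|/2$. By Hoeffding's inequality, $\|(-V_{n_*})_+\|_2\le e^{-cw^2}$.

Write $\mathbb E(V_{n_*})_+=\mu^2+\mathbb E(-V_{n_*})_+$. Both $N\theta^2$ and $1/(k\theta^2)$ are $e^{O(w)}$. By (9), the second term and its first two derivatives are therefore $o(k\theta^2|\theta|^{-i})$, for $i=0,1,2$. Applying (9) also to stage 1 gives
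$$\pi(\theta)=(1+o(1))\,u_j\theta^2,\qquad|\pi^{(i)}(\theta)|=O(u_j|\theta|^{2-i})\quad(i=1,2).$$

*Second moment.* It follows that $|g^{(i)}(x)|=O(u_j^{-1}|x|^{-1-i})$ for $i\le2$. Use Lemma C.1 with $\eta=h_{j+1}/2$, for which $N\eta^2\ge w^3/4$. In the first range of (a),
$$\|\widehat g\|_2\le\frac{\chi_j(\theta)+o(1)}{u_j|\theta|}.$$
Squaring, multiplying by $u_j\pi(\theta)$, and using $\chi_j^2\le\chi_j$ proves the claim. Outside that range, $g$ vanishes within $\eta$ of $\theta$, so $u_j\mathbb EW^2\le e^{O(w)}e^{-cw^3}\le L^{-2}$.

*Cost.* If $|\theta|\le h_{j+2}$, then $n_*\mu^2\to0$, $\operatorname{Var}\xi\to1$, and $\mathbb E\xi^4=O(1)$. By (10), $(n-1)V_n$ is bounded in $L^2$ for $n\le n_*$. Along any sequence with $w\le n\le n_*$, it converges in law to $Z^2-1$, by Lyapunov's central limit theorem and Chebyshev's inequality. Hence
$$\sum_{n=2}^{n_*}\mathbb E(V_n)_+=O(\log w)+(2\varphi(1)+o(1))\log n_*=(4\varphi(1)+o(1))\,w .$$
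The first two stages cost at most $3k+u_j\sum_n\mathbb E(V_n)_+$ in expectation, and $k=o(wu_j)$. Stage 3 costs $O(N\pi(\theta))=O(u_j)$.

If $|\theta|\ge h_{j-1}$, then $\sqrt k\,|\theta|\ge e^w/w$. Stage 1 is then passed with probability at most $\exp(-ce^{2w}/w^2)$, and the expected cost is at most $2k$. □

### C.3 Upper bound in Theorem 4.2

Let $\theta_i$ and $\sigma_i$ refer to kink $t_i$, and put $b_i=\Delta_i\sigma_i/2$. Then $\beta(f)=\max_ib_i^2$. Let $J$ be the least integer with $h_{J+1}\le w^{-1}\sqrt{L/C}$. We have $Jw\le L$, $u_J\le C/L$, and
$$f=f_0+\sum_ib_i\sum_{j=1}^J|\theta_i|\chi_j(\theta_i)+o(\sqrt{L/C}),\qquad f_0=f-\sum_ib_i|\theta_i|\zeta(\theta_i/h_1).$$
The function $f_0$ is smooth, with $C^2$ norm $e^{O(w)}$. Estimate its mean using Lemma C.1, with $N=\eta=1$, on $\lceil C/\sqrt L\rceil$ states. This has variance $o(L/C)$ and expected cost $o(C)$.

*Allocation over scales.* Let $A_j=(1+1/w-jw/L)^{-1/2}\le\sqrt w$, and let $m\asymp C/L$. For each $(i,j)$, average the window estimator over $\lceil mA_j/u_j\rceil$ fresh states. Combine these averages according to the decomposition of $f$. The resulting estimator has bias $o(\sqrt{L/C})$. Define
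$$s(p)=\min\Big\{1,\ L^{-1}\log\frac1{\min_i|p-t_i|}\Big\},\qquad\alpha=\mathbb E_G\sqrt{1-s(p)} .$$

A given $p$ lies in the first range of Lemma C.3(a) for boundedly many windows, all belonging to one kink. For these windows, $jw/L=s(p)+o(1)$. Since $\sum_j\chi_j\le1$,
$$\text{variance}\le\{\beta(f)\,\alpha+o(1)\}/m. \tag{11}$$

The first case of Lemma C.3(b) occurs for at most one kink, and only when $jw/L\le s(p)$. The second case contributes $o(mw\sum_jA_j)=o(C)$. By part (c), the boundedly many intermediate windows and the rounding contribute $e^{O(w)}C/L=o(C)$. Since $\int_0^s(1-x)^{-1/2}dx=2(1-\sqrt{1-s})$,
$$\text{expected cost}\le8\varphi(1)\,mL\,(1-\alpha)+o(C). \tag{12}$$

*Pilot.* First make $\lceil C/L\rceil$ calls on each of $\lceil\sqrt L\rceil$ separate states. Let $\widehat\alpha$ be the average of $\sqrt{1-s(\widehat p)}$. For each state, Chebyshev's inequality gives $|\widehat p-p|\le L/\sqrt C$ with probability at least $1-1/L$. On that event, $|s(\widehat p)-s(p)|\le\log(1+L)/L$. Thus $\mathbb E\widehat\alpha=\alpha+o(1)$.

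Fix $\delta\in(0,1)$. By Hoeffding's inequality, $|\widehat\alpha-\alpha|\le\delta/2$ except with probability $O(e^{-c\sqrt L})$. Set
$$m=\frac{C}{8\varphi(1)L(1-\widehat\alpha+\delta)} .$$
When the pilot is accurate, (12) is at most $(1-\delta/5)C$ for large $C$. In that case (11) is at most
$$\{8\varphi(1)\beta(f)\,\alpha(1-\alpha+2\delta)+o(1)\}\frac LC\le\{\varphi(1)\beta(f)(1+2\delta)^2+o(1)\}\frac{\log C}C .$$
For every pilot outcome the variance is $O(L/C)$, so inaccurate pilots contribute negligibly.

*Hard budget.* Compute an independent coarse estimate in advance, using Lemma C.2. Output it if the total number of calls would exceed $C$. The pilot and the coarse estimate together use $o(C)$ calls.

The inequality of von Bahr & Esseen (1965) states that independent centered variables satisfy $\mathbb E|\sum Y_i|^{4/3}\le2\sum\mathbb E|Y_i|^{4/3}$. The $u_j$ grow geometrically, so Lemma C.3(c) bounds the sum of the $4/3$-moments of the per-state costs by
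$$e^{O(w)}\big(m\,u_J^{1/3}+u_J^{4/3}\big)+O(C)=e^{O(w)}(C/L)^{4/3}.$$
An overrun thus has probability at most $L^{-4/3+o(1)}$. It adds at most $L^{-4/3+o(1)}\,wL^2/C=o(L/C)$ to the risk. By Cauchy–Schwarz, it adds $o(\sqrt{L/C})$ to the bias. Letting $\delta\to0$ sufficiently slowly completes the proof. □

## D Unknown Thresholds and Allocation

### D.1 Finding the threshold costs a vanishing share of the budget

Fix an arm $d$ and a known $a\in[0,\mathbb Ep_d]$. Let $\Psi(\omega)=a\omega+\mathbb E(1-\omega p_d)_+$. This function is convex, with right derivative
$$\Psi'(\omega)=a-\mathbb E(p_d;\,\omega p_d<1)\in[-1,1].$$
Let $\Omega$ be the range of $1/p_d$ allowed by the bridge. It contains a global minimizer $\omega_*$, and projection onto $\Omega$ does not increase $\Psi$.

**Lemma D.1 (Threshold search).** *Uniformly in $G$ and $a$, at most $o(C)$ calls suffice to find $\widehat\omega\in\Omega$ with $\mathbb E\{\Psi(\widehat\omega)-\Psi(\omega_*)\}^2=o(L/C)$.*

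*Proof.* We modify the two-window search of Nguyen (2027, Section 5) so that each bracket uses only the precision it needs. Fix an accuracy $\varepsilon$ with $C^{-1/2}\le\varepsilon=o(1)$, and a failure probability $\alpha$.

*Derivative estimates.* Average $\Psi'$ against a fixed smooth probability kernel scaled to an interval of length $2h$. The result has the form $a-\mathbb Eg(p_d)$, where $g^{(i)}=O(h^{-i})$ for $i\le2$ after a fixed cutoff near $p_d=0$. Lemma C.1 estimates it without bias, with variance $O(1)$ and expected cost $O(h^{-2})$.

Average $O(\eta^{-2})$ copies, abort at ten times the bound on the expected cost, and take the median of independent repetitions. This gives error at most $\eta$ except with probability $\alpha/L^3$. It uses at most $O((\eta h)^{-2}\log(L/\alpha))$ calls.

*Search.* Maintain a bracket $[y-5h,y+5h]$. Initially it contains $\Omega$ with margin $h$ on both sides. Let $D_+$ and $D_-$ be the averages of $\Psi'$ over $[y+h,y+3h]$ and $[y-3h,y-h]$. For $\eta=1,\frac12,\frac14,\dots$, estimate both to accuracy $\eta$ and apply the first rule that holds:

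1. If $\widehat D_+>2\eta$, move the right end to $y+4h$ and start a new bracket.
2. If $\widehat D_-<-2\eta$, move the left end to $y-4h$ and start a new bracket.
3. If $\eta h\le\varepsilon$, return the projection of $y$ onto $\Omega$.

Suppose that all estimates are accurate. Each cut multiplies $h$ by $0.9$ and keeps $\omega_*$ inside the bracket, at least $h$ from both ends. No cut occurs at $\eta=1$, so the search returns once $h\le\varepsilon$. It thus uses $O(L^2)$ estimates, and all are accurate with probability at least $1-\alpha$. On return, $-3\eta\le D_-\le\Psi'(y)\le D_+\le3\eta$, so the excess is at most $15\varepsilon$.

*Cost.* Let $r(h)=\min\{\Psi'(\omega_*+h),-\Psi'(\omega_*-h)\}$, a nonnegative nondecreasing function. According to which side of $y$ contains $\omega_*$, either $D_+\ge r(h)$ or $-D_-\ge r(h)$. Every precision used in a bracket therefore satisfies
$$\eta h\ge\max\{\varepsilon/2,\ hr(h)/6\}.$$
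Each bracket costs $O(\min\{\varepsilon^{-2},(hr(h))^{-2}\}\log(L/\alpha))$. Over brackets with $hr(h)>\varepsilon$, these costs are dominated by a geometric series.

Let $h_0$ be the first scale with $h_0r(h_0)\le\varepsilon$. By symmetry, suppose that the minimum in $r(h_0)$ is attained on the left. After at most 22 cuts, $10h\le h_0$. From then on,
$$D_-\ge-r(h_0)\ge-\varepsilon/(10h)\ge-\eta,$$
so the left end never moves. Its distance from $\omega_*$ is at least a tenth of the bracket's length at that time, which allows at most 22 further cuts. The total cost is therefore $O(\varepsilon^{-2}\log(L/\alpha))$. If a run exceeds this bound, stop it and return any point of $\Omega$.

*Mean squared excess.* Run the search twice. Obtain $\omega_1$ with $(\varepsilon,\alpha)=(L^{1/4}/\sqrt C,\ L^{-4})$, and $\omega_2$ with $(\varepsilon,\alpha)=(L/\sqrt C,\ C^{-2})$. Estimate $\Psi(\omega_1)-\Psi(\omega_2)$ by Lemma C.2. Output $\omega_2$ if this estimate exceeds $2L^2/\sqrt C$, and $\omega_1$ otherwise. All three steps cost $o(C)$.

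The excess is $O(L^{1/4}/\sqrt C)$ except with probability $O(L^{-4})$. It is $O(L^2/\sqrt C)$ except with probability $2C^{-2}$, and it is always bounded. Its mean square is $O(\sqrt L/C)$. □

### D.2 Upper bound in Theorem 4.1

We use the following combination rule. Suppose that finitely many targets have risks at most $(\varphi(1)\beta_i+o(1))\log C/C$, with biases $o(\sqrt{L/C})$. Give independent audits budget shares proportional to $\sqrt{\beta_i}$. Their variances add, so the sum of the estimators has the same guarantee with constant $(\sum_i\sqrt{\beta_i})^2$.

Since $\mathcal Y$ is finite, (1) is a fixed finite convex combination of terms $M_1(a_1)+M_0(a_0)-1$. By the rule, it suffices to attain the constant $1/(4v)$ for each term.

Apply Lemma D.1 to both arms. Put $t_1=1/\widehat\omega_1$ and $t_0=1-1/\widehat\omega_0$, which both lie in the bridge. Up to a known number and an $L^2$ error $o(\sqrt{L/C})$, the term equals
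$$\mathbb E_G\left\{\frac{(t_1-p)_+}{t_1}+\frac{(p-t_0)_+}{1-t_0}\right\}.$$
Condition on the search and use fresh states. The two hinges have constants
$$\beta_1=\frac{1-t_1}{4t_1},\qquad\beta_0=\frac{t_0}{4(1-t_0)},$$
and each is at most $1/(4v)$.

Fix a small $\rho>0$. If $|t_1-t_0|\ge\rho$, the uniform form of Theorem 4.2 gives the constant $\max(\beta_0,\beta_1)\le1/(4v)$. Otherwise estimate the hinges separately. The combination rule gives
$$(\sqrt{\beta_1}+\sqrt{\beta_0})^2=\frac1{4t_1(1-t_1)}+O(\rho)\le\frac1{4v}+O(\rho).$$
Let $\rho\to0$ sufficiently slowly. The bias remains $o(\sqrt{L/C})$. Replacing $Y$ by $1-Y$ transfers both bounds to $\tau^-$. □

### D.3 Proof of Corollary 6.1

For the upper bound, run the audit of Section D.2 independently in each cell, with $C_j$ calls. The risk is at most
$$(\varphi(1)+o(1))\log C\,\sum_j\frac{P_j^2}{4v_jC_j}.$$
Substituting the stated allocation, with $\sum_j\kappa_jC_j=C$, gives the result.

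For the lower bound, use the binary-outcome construction of Section B.3 in each cell, centered at $t_j$ and with parameter $b\sqrt{\kappa_j}$. The argument for (7) now weights each call in cell $j$ by $\kappa_j$. The information about $b$ is therefore still at most $(\lambda_B+o(1))C/(4L)$. The target has slope $\gamma\sum_jP_j\sqrt{\kappa_j}/(2\sigma_j)$. Apply the van Trees inequality as before, and let $\sigma_j^2\to v_j$. □
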